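# Almost Pessimistic Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2024) shows that, with at least four states, a dual-self rule for aggregating expert beliefs satisfies *Pessimism to Update-then-Aggregate* exactly when it is a multiple-weight (maxmin) rule. I determine how much of this survives when the axiom may fail by a fraction $\varepsilon$ of the stakes, measured ex ante. With $n$ experts, the largest possible distance from such a dual-self rule to the multiple-weight rules is

$$(1+o(1))\min\Big\{1,\ \tfrac{\varepsilon}{2}\log_2\operatorname{median}\big\{(\ln n)^2,\ \varepsilon^{-2}\ln n,\ n\big\}\Big\}$$

as $n\to\infty$, uniformly in $\varepsilon\in(0,1]$. In particular, explicit rules violate the axiom arbitrarily little while lying almost as far as possible from every regular ambiguity-averse rule. Any such example needs a number of experts doubly exponential in $1/\varepsilon$. I also show that Weak Commutativity is redundant in Yang's exact characterization.

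## 1. Introduction

A decision-maker (DM) who consults a panel of experts can combine their beliefs either before or after they observe an event. Yang (2024) relates the effect of this order to her attitude toward ambiguity. His axiom *Pessimism to Update-then-Aggregate* (henceforth Pessimism) concerns events whose probability the experts agree on. It says that aggregating posteriors never makes an act look better than updating the aggregated prior preference does. Under two unanimity conditions, together called regularity, and with at least four states, Pessimism forces ambiguity aversion. Among dual-self rules, it singles out those that minimize expected utility over a fixed set of weights on the experts.

This paper asks whether these results extend to rules that satisfy the axiom approximately. Say that a rule satisfies *$\varepsilon$-Pessimism* if no violation costs the DM more than a fraction $\varepsilon$ of the stakes in ex-ante utility. One would like to conclude that the rule is close to a multiple-weight rule. The next example shows that no such conclusion holds uniformly over panels.

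**Thought Experiment 1** (Every Site Looks Good). A well will be drilled at one of $m$ sites, chosen uniformly at random. Everyone agrees that exactly $k$ sites contain oil, where $k<m$ is a power of two. For each set $S$ of $k$ sites, one expert is certain that the oil is at $S$.

The DM values an act through a game between two selves. Optimism names at most $p$ sites. Pessimism then selects an expert who believes in all the named sites, and the act receives that expert's expected utility. The DM averages the value of this game over the budgets $p=1,2,4,\dots,k$.

Consider a bet paying one util if oil is found. Every expert values it at $k/m$, and so does the DM. Now the site is announced and the experts update. Optimism names that site, and the DM values the bet at $1$, whichever site it is. Under a multiple-weight rule, the value could not rise even on average.

Yet this DM nearly satisfies Pessimism. If Optimism has one list of sites for an event and another for its complement, then twice the budget pays for both lists. Doubling shifts the sequence of budgets by one place, which changes the average by at most $1/(1+\log_2k)$.

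Letting $k$ and $m/k$ grow, the violation tends to zero. Theorem 3.1 shows that the distance to every regular ambiguity-averse rule tends to one, its largest possible value, even with only four states. On a fixed state space, moreover, each preference produced by the rule becomes arbitrarily close to maxmin expected utility (MEU). The failure appears only when one asks for a single regular rule that serves all profiles.

The example uses $\binom mk$ experts. The main result, Theorem 3.2, shows that an enormous panel is unavoidable. It gives the worst-case distance for dual-self rules, with its leading constant as $n\to\infty$, uniformly in $\varepsilon$. The distance first grows like $\frac\varepsilon2\log_2n$, then like $\frac\varepsilon2\log_2(\varepsilon^{-2}\ln n)$, and finally like $\varepsilon\log_2\ln n$, until it reaches one.

Two further results locate the source of the problem. The restriction to dual-self rules is redundant when $\varepsilon=0$, and otherwise affects the bound by at most a constant factor. By contrast, for dual-self rules, Yang's characterization of linear pooling is stable with a constant independent of $n$.

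### 1.1. Literature Review

**Commutativity and aggregation.** The tension between pooling and updating is studied by Genest (1984) and Dietrich (2021). Multiple-weight rules appear in Crès, Gilboa and Vieille (2011), and dual-self preferences in Chandrasekher et al. (2022). The framework and the exact axioms used here are those of Yang (2024). His results are cited by their numbers in the July 2024 version.

**Approximate axioms.** Chambers and Echenique (2025, Theorem 6) show that an $\varepsilon$-uncertainty-averse preference on $d$ states has a utility within $d\varepsilon$ of one with convex upper contour sets. They allow general continuous monotone preferences, and their tolerance does not scale with the stakes. Nascimento (2025) proves that Harsanyi's theorem is stable under violations of the Pareto axiom, with a constant independent of the number of individuals. I keep Pareto exact and relax the dynamic axiom.

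**Approximate convexity.** Hyers and Ulam (1952) proved that approximately convex functions on $\mathbb R^n$ are close to convex ones. The best constant has order $\log n$ (Cholewa, 1984; Dilworth, Howard and Roberts, 2000), and the theorem fails in infinite dimensions (Casini and Papini, 1993).

The closest mathematical work is Dilworth, Howard and Roberts (2000). They bound the nonconvexity of a bounded approximately convex set in terms of the type of the ambient space, and construct extremal or nearly extremal sets in $\ell_1^m$ and $C[0,1]$. The order $\log\log n$ for bounded sets in $\ell_\infty^n$ can be extracted from their results by embedding $\ell_1^m$ in $\ell_\infty^{2^m}$. The present contribution is a construction within the monotone, constant linear functionals, and the determination of the leading constant throughout the range of $\varepsilon$.

My upper bound refines the familiar combination of repeated halving with Maurey's sampling argument (Pisier, 1981). The family of $k$-element sets is also a familiar device, for instance in the study of pathological submeasures (Talagrand, 1980).

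Section 2 gives the setup. Section 3 states the example and the sharp bound. Section 4 treats Weak and Moderate Commutativity, and Section 5 discusses the tolerance. Proofs are in the appendices.

## 2. Setup

The state space $\Omega$ is finite, and **$|\Omega|\ge4$ throughout**. Payoffs lie in a convex set $X$, with an affine utility $u$ satisfying $u(X)=\mathbb R$. An act is a map $f:\Omega\to X$. The act $fEg$ equals $f$ on $E$ and $g$ elsewhere. Let $\mathcal F_1$ be the set of acts with utilities in $[0,1]$.

The experts are $N=\{1,\dots,n\}$. A profile is $\boldsymbol\mu\in(\Delta\Omega)^n$, and $\boldsymbol\mu^E$ is its Bayesian update on $E$. The vector $\boldsymbol\mu\cdot u_f\in\mathbb R^N$ lists the experts' expected utilities of $f$. An *aggregation rule* $\sigma$ assigns to each profile a continuous monotone weak order $\succsim_{\boldsymbol\mu}$, represented by the function $U_{\boldsymbol\mu}$ that equals $u$ on constant acts.

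**Definition 2.1.** A rule is *regular* if

1. $\boldsymbol\mu\cdot u_f\ge\boldsymbol\mu\cdot u_g$ implies $U_{\boldsymbol\mu}(f)\ge U_{\boldsymbol\mu}(g)$, and
2. $\boldsymbol\mu'\cdot u_f\ge\boldsymbol\mu\cdot u_f$ implies $U_{\boldsymbol\mu'}(f)\ge U_{\boldsymbol\mu}(f)$.

It is *ambiguity-averse* if, at every profile, $f\sim_{\boldsymbol\mu}g$ implies $\beta f+(1-\beta)g\succsim_{\boldsymbol\mu}g$ for all $\beta\in(0,1)$.

I identify real numbers with constant vectors. A functional $I:\mathbb R^N\to\mathbb R$ is *constant linear* if $I(ta+c)=tI(a)+c$ for all $t\ge0$ and $c\in\mathbb R$. I use three known facts.

- **(F1)** A regular rule has a monotone *aggregation functional* $I$, with $I(c)=c$ and $U_{\boldsymbol\mu}(f)=I(\boldsymbol\mu\cdot u_f)$ (Yang, 2024, Appendix A).
- **(F2)** A functional is monotone and constant linear if and only if $I(a)=\max_{\Lambda\in\boldsymbol\Lambda}\min_{\lambda\in\Lambda}\lambda\cdot a$ for a nonempty compact collection $\boldsymbol\Lambda$ of nonempty closed convex subsets of $\Delta N$ (Chandrasekher et al., 2022). The corresponding rules are the *dual-self rules*. They are exactly the regular rules satisfying *Weak Commutativity*, which requires updating on $E$ to commute with aggregation when the experts agree on every state outside $E$ (Yang, 2024, Theorem 3.3).
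- **(F3)** A monotone constant linear functional is superadditive if and only if $I(a)=\min_{\lambda\in\Lambda}\lambda\cdot a$ for one nonempty closed convex $\Lambda\subset\Delta N$ (Gilboa and Schmeidler, 1989). The corresponding rules are the *multiple-weight rules*. They are regular and ambiguity-averse.

**Definition 2.2.** The *distance* between two rules is

$$d(\sigma,\sigma')=\sup_{\boldsymbol\mu}\ \sup_{f\in\mathcal F_1}\ |U_{\boldsymbol\mu}(f)-U'_{\boldsymbol\mu}(f)|.$$

The distance is at most one. For regular rules it equals the supremum of $|I-I'|$ over the cube $Q=[0,1]^N$.

## 3. Almost Pessimistic Aggregation Rules

### 3.1. Defining $\varepsilon$-Pessimism

**Axiom 1** ($\varepsilon$-Pessimism). Suppose $\mu_1(E)=\dots=\mu_n(E)>0$, and the utilities of the acts $f,g$ and the payoff $x$ all lie in an interval of length $r$. Then

$$f\succsim_{\boldsymbol\mu^E}x\quad\Longrightarrow\quad U_{\boldsymbol\mu}(fEg)\ge U_{\boldsymbol\mu}(xEg)-\varepsilon r.$$

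A DM who aggregates posteriors may accept $f$ in place of $x$ after seeing $E$. The axiom limits what that choice costs her from the ex-ante point of view. The case $\varepsilon=0$ is Yang's axiom, and there his result can be strengthened.

**Proposition 3.1.** *A regular rule satisfies $0$-Pessimism if and only if it is a multiple-weight rule.*

Weak Commutativity can therefore be deleted from the first statement of Yang's Corollary 4.1. This also corrects the remark preceding that corollary in the July 2024 version, according to which neither axiom implies the other.

### 3.2. Doubling Rules

Let $L\ge1$, $k=2^{L-1}$ and $m>k$ be integers. Index the experts by the $k$-element subsets $S$ of $[m]=\{1,\dots,m\}$. The *doubling rule* has aggregation functional

$$I(a)=\frac1L\sum_{s=0}^{L-1}\ \max_{R\subset[m],\,|R|\le2^s}\ \min_{S\supset R}a_S.\tag{1}$$

This is the rule of Thought Experiment 1, now defined on any state space.

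**Theorem 3.1.** *The doubling rule has the following properties.*

1. *It is a dual-self rule and satisfies $(1/L)$-Pessimism.*
2. *Its distance from every regular ambiguity-averse rule is at least $1-k/m$.*
3. *For each profile $\boldsymbol\mu$, some MEU functional is within $\lceil\log_2(|\Omega|+2)\rceil/L$ of $U_{\boldsymbol\mu}$ on $\mathcal F_1$.*

Yang's Corollary 4.1 gives two routes from regularity to a multiple-weight rule that are relevant here. One is through Weak Commutativity and Pessimism. The other is through an MEU representation at every profile. Fixing $\Omega$, taking $m=Lk$ and letting $L\to\infty$ shows that neither has an approximate version that is uniform in the number of experts.

### 3.3. The Sharp Bound

Among the dual-self rules for $n$ experts that satisfy $\varepsilon$-Pessimism, let $D_n(\varepsilon)$ be the supremum of the distance to the set of multiple-weight rules. Define $D'_n(\varepsilon)$ in the same way, using the larger set of regular ambiguity-averse rules. Thus $D'_n\le D_n$. Put

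$$\kappa(n,\varepsilon)=\tfrac12\log_2\operatorname{median}\{(\ln n)^2,\ \varepsilon^{-2}\ln n,\ n\}.$$

| Size of the panel | $\kappa(n,\varepsilon)$ |
|---|---|
| $n/\ln n\le\varepsilon^{-2}$ | $\frac12\log_2n$ |
| $\ln n\le\varepsilon^{-2}\le n/\ln n$ | $\frac12\log_2\ln n+\log_2(1/\varepsilon)$ |
| $\varepsilon^{-2}\le\ln n$ | $\log_2\ln n$ |

**Theorem 3.2.** *As $n\to\infty$, uniformly in $\varepsilon\in(0,1]$ and in $|\Omega|\ge4$, both $D_n(\varepsilon)$ and $D'_n(\varepsilon)$ equal*

$$(1+o(1))\min\{1,\ \varepsilon\,\kappa(n,\varepsilon)\}.$$

*Moreover, for every $n\ge3$ and $\varepsilon\in(0,1]$, with $A=\log_2\ln n$,*

$$D_n(\varepsilon)\le\varepsilon\Big(10+\min\Big\{\max\big\{A,\ \tfrac A2+\log_2\tfrac1\varepsilon\big\},\ \ \tfrac12\log_2n+3A\Big\}\Big).\tag{2}$$

**Sketch of the proof.** For a dual-self rule, the axiom says that mixing two evaluation vectors loses at most $\varepsilon$ times their range. To control a mixture of many vectors, I sample from it and repeatedly double the sample. Each of the first $\log_2\ln n$ doublings costs at most $\varepsilon$. After that, the sample mean is close to the mixture for all experts at once, and the cost is governed by the experts' disagreement about the mixture. This dependence on disagreement produces the different constants in the table.

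The doubling rule gives the lower bound in the last row. For the first two rows, I apply the doubling construction to a panel built from Hadamard matrices. In that panel, naming a site raises its evaluation only slightly, which permits many more doublings.

**Corollary 3.1.** *Consider a dual-self rule for $n\ge3$ experts that satisfies $\varepsilon$-Pessimism, with $\varepsilon\in(0,1]$.*

1. *If its distance from the multiple-weight rules is at least $\gamma$, then $n\ge\exp(\varepsilon\,2^{\gamma/\varepsilon-10})$.*
2. *Suppose all experts give $f\in\mathcal F_1$ expected utility $c$, and give the cells $E_j$ of a partition the same probabilities $t_j>0$. Then $\sum_jt_jU_{\boldsymbol\mu^{E_j}}(f)\le c+\varepsilon(\log_2\ln n+10)$.*

For fixed $\gamma\in(0,1)$ and $\varepsilon\to0$, Theorem 3.2 shows that $\exp(2^{(1+o(1))\gamma/\varepsilon})$ experts also suffice to reach distance $\gamma$. The second part shows that, with $m=Lk$, the overvaluation in Thought Experiment 1 is achieved with an asymptotically minimal violation for a panel of that size.

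## 4. Weak and Moderate Commutativity

Theorem 3.2 concerns dual-self rules, so it maintains Weak Commutativity. The next result removes that assumption at the price of a constant factor.

**Proposition 4.1.** *There are absolute constants $K$ and $C$ with the following properties. Every regular rule satisfying $\varepsilon$-Pessimism is within distance $K\varepsilon$ of a dual-self rule satisfying $K\varepsilon$-Pessimism. For $n\ge3$ and $\varepsilon\in(0,1]$, it is within distance $C\min\{1,\varepsilon\kappa(n,\varepsilon)\}$ of a multiple-weight rule.*

The dependence on $n$ disappears if the axiom is made two-sided. Say that a rule satisfies *$\varepsilon$-Moderate Commutativity* if, under the hypotheses of Axiom 1,

$$f\sim_{\boldsymbol\mu^E}x\quad\Longrightarrow\quad|U_{\boldsymbol\mu}(fEg)-U_{\boldsymbol\mu}(xEg)|\le\varepsilon r.$$

This relaxes the axiom that characterizes *linear rules*, those with $I(a)=\lambda\cdot a$, in Yang's Corollary 4.2. The following is a direct consequence of a theorem of Kalton and Roberts (1983).

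**Proposition 4.2.** *For every $n$, a dual-self rule satisfying $\varepsilon$-Moderate Commutativity is within distance $272\varepsilon$ of a linear rule.*

## 5. Discussion

Axiom 1 measures violations ex ante, so a large error after a very unlikely event counts for little. This is the relevant measure of the DM's loss, and it is essential for the lower bounds.

To see this, replace the tolerance $\varepsilon r$ by $\beta\varepsilon r$, where $\beta$ is the common probability of $E$. For a dual-self rule, the proof of Lemma A.1 then gives

$$I(\beta a+(1-\beta)b)\ge\beta(I(a)-\varepsilon)+(1-\beta)I(b)\qquad(a,b\in Q).$$

By induction on the number of terms, every finite mixture loses at most $\varepsilon$. Lemma A.5 then places the rule within $\varepsilon$ of a multiple-weight rule, for every $n$. The price of this guarantee is that the DM's behavior must be checked with equal conditional precision after arbitrarily rare events.

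I have not determined the leading constant for regular rules that violate Weak Commutativity. For that class, Theorem 3.2 and Proposition 4.1 give the worst-case distance up to a constant factor when $n$ is large.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Write $\operatorname{osc}(a)=\max_ia_i-\min_ia_i$ and $A=\log_2\ln n$. All random vectors have finite support.

### Step 1: Restating the axiom

**Lemma A.1.** *A regular rule satisfies $\varepsilon$-Pessimism if and only if*

$$I(\beta a+(1-\beta)b)\ge I(\beta I(a)+(1-\beta)b)-\varepsilon r\tag{3}$$

*whenever $\beta\in[0,1]$ and all entries of $a$ and $b$ lie in an interval of length $r$.*

*Proof.* Assume the axiom. The cases $\beta=0,1$ are trivial. Otherwise take $E=\{1,2\}$. Let the utility of $f$ take the two endpoints of the interval in states $1,2$, and that of $g$ take them in states $3,4$. Choose their other utilities anywhere in the interval. Let $\mu_i$ put mass $\beta$ on $\{1,2\}$ and $1-\beta$ on $\{3,4\}$, divided so that $\boldsymbol\mu^E\cdot u_f=a$ and $\boldsymbol\mu^{E^c}\cdot u_g=b$. The number $I(a)$ lies in the interval, and the axiom with $u(x)=I(a)$ gives (3).

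Conversely, take $\boldsymbol\mu,E,f,g,x$ as in the axiom. Set $\beta=\mu_1(E)$, $a=\boldsymbol\mu^E\cdot u_f$ and $b=\boldsymbol\mu^{E^c}\cdot u_g$, with $b=a$ if $\beta=1$. If $I(a)\ge u(x)$, then (3) and monotonicity give the conclusion. ∎

Call $I$ *$\varepsilon$-concave* if it is monotone, constant linear, and satisfies

$$I(\beta a+(1-\beta)b)\ge\beta I(a)+(1-\beta)I(b)-\varepsilon r\tag{4}$$

for $a,b,\beta,r$ as in Lemma A.1. These are exactly the functionals of dual-self rules satisfying $\varepsilon$-Pessimism. By constant linearity, it suffices to check (4) on $Q$ with $r=1$.

### Step 2: The doubling construction

**Lemma A.2.** *Let $k=2^{L-1}\le m$. For each $R\subset[m]$ with $|R|\le k$, let $\Lambda_R\subset\Delta N$ be nonempty, closed and convex, with $\Lambda_{R'}\subset\Lambda_R$ whenever $R\subset R'$. Define*

$$M_p(a)=\max_{|R|\le p}\ \min_{\lambda\in\Lambda_R}\lambda\cdot a,\qquad I=\frac1L\sum_{s=0}^{L-1}M_{2^s}.$$

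*If $M_k-M_0\le\delta$ on $Q$, then $I$ is $(\delta/L)$-concave.*

*Proof.* Each $M_p$ is monotone and constant linear, hence so is $I$. Let $a,b\in Q$ and $z=\beta a+(1-\beta)b$. Suppose $2p\le k$, and let $R,R'$ attain $M_p(a),M_p(b)$. Since $\Lambda_{R\cup R'}\subset\Lambda_R\cap\Lambda_{R'}$,

$$M_{2p}(z)\ge\beta M_p(a)+(1-\beta)M_p(b).$$

Also $M_1(z)\ge M_0(z)\ge\beta M_0(a)+(1-\beta)M_0(b)$. Add these $L$ inequalities. The left sides sum to $LI(z)$. On the right appears the functional

$$M_0+\sum_{s=0}^{L-2}M_{2^s}=LI-(M_k-M_0),$$

which is at least $LI-\delta$ on $Q$. Dividing by $L$ gives (4). ∎

**Lemma A.3.** *Let $I$ be $\varepsilon_0$-concave on a panel of $n_0\le n$ experts, where $\varepsilon_0>0$. Let $w^1,\dots,w^m\in[0,1]^{n_0}$ have equal coordinate sums and average $\bar w$. Suppose $I(w^j)\ge I(\bar w)+\alpha$ for all $j$. Then the rule is at distance at least $\alpha/2$ from every regular ambiguity-averse rule, and*

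$$D'_n(\varepsilon)\ge\tfrac\alpha2\min\{1,\varepsilon/\varepsilon_0\}.$$

*If $\bar w$ is constant, both statements hold with $\alpha$ in place of $\alpha/2$.*

*Proof.* Let $I'$ be the functional of a regular ambiguity-averse rule. I first show that it is quasiconcave on the cube. Given $a,b$ in the cube, identify four states with $\{0,1\}^2$. Let expert $i$ regard the two coordinates as independent with means $a_i$ and $b_i$. The unit bets $f,g$ on the two coordinates then have evaluation vectors $a,b$.

Suppose $I'(a)\ge I'(b)$. By continuity, some mixture $f'$ of $f$ with a payoff of utility zero is indifferent to $g$. Since $f$ dominates $f'$, ambiguity aversion and monotonicity give $I'(\beta a+(1-\beta)b)\ge I'(b)$, as claimed.

If the distance between the rules is $\gamma$, it follows that

$$I'(\bar w)\ge\min_jI'(w^j)\ge I(\bar w)+\alpha-\gamma.$$

Now $I'(\bar w)\le I(\bar w)+\gamma$, so $\gamma\ge\alpha/2$. If $\bar w$ is constant, then $I'(\bar w)=I(\bar w)$, so $\gamma\ge\alpha$.

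For the bound on $D'_n$, put $t=\min\{1,\varepsilon/\varepsilon_0\}$. The functional $tI(a)+(1-t)\sum_ia_i/n_0$ is $\varepsilon$-concave. Because the coordinate sums are equal, it values each $w^j$ at least $t\alpha$ above $\bar w$. Add $n-n_0$ experts whom it ignores, extend each $w^j$ by repeating its first entry, and apply the preceding paragraph. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Let $\Lambda_R$ be the set of weights supported on $\{S:S\supset R\}$. Lemma A.2 with $\delta=1$ gives part 1. Let $w^j_S=1$ if $j\in S$, and $w^j_S=0$ otherwise. Choosing $R=\{j\}$ in (1) shows that $I(w^j)=1$. The $w^j$ have equal coordinate sums, and $\bar w$ is the constant $k/m$. Lemma A.3 gives part 2. ∎

### Step 3: The lower bound in Theorem 3.2

**Case 1: $\varepsilon^{-2}\le\ln n$.** Here $\kappa=A$. Let $k=2^{L-1}$ be the largest power of two not exceeding $(\ln n)/A$, and let $m=k\lceil A\rceil$. For large $n$,

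$$\binom mk\le(e\lceil A\rceil)^k\le e^{Ak}\le n,\qquad L>A-\log_2A.$$

Lemma A.3, applied to the doubling rule, gives

$$D'_n(\varepsilon)\ge(1-1/A)\min\{1,\varepsilon L\}\ge(1-o(1))\min\{1,\varepsilon\kappa\}.$$

**Case 2: $\varepsilon^{-2}>\ln n$.** Put $\ell=2\kappa=\log_2\min\{n,\varepsilon^{-2}\ln n\}$. Then $2A\le\ell\le4\log_2(1/\varepsilon)$ and $\varepsilon<(\ln n)^{-1/2}$. Hence $\ell\to\infty$ and $\varepsilon\ell^2\to0$, uniformly in this case. Take $n$ large.

*Parameters.* Let $h$ be the largest power of two not exceeding $\min\{(\varepsilon\ell^2)^{-2},(n-1)/2\}$. Set

$$q=\Big\lfloor\frac{\ln(n-1)}{\ln(2h)}\Big\rfloor\ge1,\quad m=qh,\quad L=1+\lfloor\log_2m\rfloor,\quad\theta=\frac1\ell,\quad\eta=\frac{\theta}{\sqrt h}.$$

Then $\varepsilon\ell\le\eta\le\theta\le1/2$. I claim that

$$m\ge2^\ell/(8\ell^5),\qquad\text{and hence}\qquad L\ge(1-o(1))\ell.\tag{5}$$

If the minimum defining $h$ is $(n-1)/2$, then $m\ge h\ge n/8\ge2^\ell/8$. Otherwise $h\ge\varepsilon^{-2}/(2\ell^4)$. Since $2h\le2^\ell$, we also have $q\ge\ln(n-1)/(2\ell)\ge(\ln n)/(4\ell)$. Multiplying the bounds on $h$ and $q$ gives (5).

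*The panel.* Fix a Hadamard matrix of order $h$, that is, a $\pm1$ matrix with orthogonal rows $H_1,\dots,H_h$. One exists because $h$ is a power of two. The *ordinary* experts are the vectors $\xi\in\{\pm1\}^m$ consisting of $q$ blocks, each of the form $\pm H_i$. There is one more expert, denoted $*$. The panel has $(2h)^q+1\le n$ members.

Every $z\in\mathbb R^m$ with $\|z\|_\infty\le h^{-1/2}$ is the mean of a distribution on the ordinary experts. Indeed, each block of $z$ has Euclidean norm at most one. It therefore equals $\sum_ic_iH_i$ with $\sum_ic_i^2\le1/h$, and so $\sum_i|c_i|\le1$. Thus the block lies in the convex hull of the vectors $\pm H_i$. Take the product of the resulting distributions over the blocks.

*The rule.* For $j\in[m]$, define $w^j_\xi=\theta(1+\xi_j)$ and $w^j_*=1$. These vectors lie in the cube. They have equal coordinate sums, since the set of ordinary experts is closed under negation. Let $\Lambda_R$ be the set of weights $\lambda$ on the panel such that

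$$\lambda\cdot w^j\ge\theta\ \text{ for all }j,\qquad\lambda\cdot w^j\ge\theta+\eta\ \text{ for }j\in R.$$

Each $\Lambda_R$ contains the point mass $e_*$ on expert $*$. Put $\delta=\eta/(1-\theta)\le1$. If $\lambda\in\Lambda_\emptyset$, then $(1-\delta)\lambda+\delta e_*$ belongs to every $\Lambda_R$. This change of weight raises the evaluation of a vector in the cube by at most $\delta$. By Lemma A.2, the resulting functional $I$ is $\varepsilon_0$-concave with $\varepsilon_0=\eta/((1-\theta)L)$.

*The distance.* Choosing $R=\{j\}$ gives $I(w^j)\ge\theta+\eta$. For any $R$, take a distribution $\lambda$ on the ordinary experts with mean $h^{-1/2}\mathbf 1_R$. Then $\lambda\cdot w^j$ equals $\theta+\eta$ for $j\in R$ and $\theta$ otherwise. So $\lambda\in\Lambda_R$ and $\lambda\cdot\bar w=\theta+\eta|R|/m$. It follows that

$$I(\bar w)\le\theta+\frac{\eta}{mL}\sum_{s<L}2^s\le\theta+\frac{2\eta}L.$$

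Apply Lemma A.3 with $\alpha=\eta(1-2/L)$. Using (5) and $\eta\ge\varepsilon\ell$,

$$D'_n(\varepsilon)\ge\tfrac12\min\{\eta(1-2/L),\ \varepsilon(1-\theta)(L-2)\}\ge(1-o(1))\,\varepsilon\kappa.$$

### Step 4: The loss from a mixture

Let $I$ be $\varepsilon$-concave and $Z$ a random vector in $Q$. By Carathéodory's theorem, $(\mathbb EZ,\mathbb EI(Z))$ is a convex combination of at most $n+2$ points $(z,I(z))$ with $z\in Q$. Splitting this combination into halves repeatedly and applying (4) gives

$$\mathbb EI(Z)-I(\mathbb EZ)\le\varepsilon\lceil\log_2(n+2)\rceil.\tag{6}$$

For any random vector $Y$ in $\mathbb R^N$, write $Y=\min_iY_i+\operatorname{osc}(Y)Y^\circ$ with $Y^\circ\in Q$. Apply (6) to $Y^\circ$, after reweighting the probabilities in proportion to $\operatorname{osc}(Y)$. For $n\ge2$, constant linearity gives

$$\mathbb EI(Y)-I(\mathbb EY)\le\varepsilon(\log_2n+2)\,\mathbb E\operatorname{osc}(Y).\tag{7}$$

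If $\mathbb E\operatorname{osc}(Y)=0$, both sides vanish.

**Lemma A.4.** *Let $n\ge3$, $\varepsilon\in(0,1]$, and let $I$ be $\varepsilon$-concave. Let $Z$ be a random vector in $Q$ with mean $a$, and put $\rho=\operatorname{osc}(a)$. Then*

$$\mathbb EI(Z)-I(a)\le\varepsilon\Big(10+\min\big\{A+2\rho\log_2\tfrac1\varepsilon,\ \ 3A+\rho\log_2n\big\}\Big).$$

*Proof.* Let $Z_s$ be the average of $2^s$ independent copies of $Z$, and $Z'_s$ an independent copy of $Z_s$. By Hoeffding's lemma, each coordinate of $Z_s-a$ is sub-Gaussian with variance proxy $2^{-s}/4$. The expected maximum of $2n$ such variables is at most

$$\sqrt{\ln(2n)/2^{s+1}}\le2^{(A-s)/2}=:\zeta_s.$$

The same holds for their negatives. Thus $\mathbb E\max_i(Z_{s,i}-a_i)\le\zeta_s$, and the shortest interval containing the entries of $Z_s$ and $Z'_s$ has expected length at most $\min\{1,\rho+2\zeta_s\}$. Since $Z_{s+1}$ is distributed as $(Z_s+Z'_s)/2$, inequality (4) gives

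$$\mathbb EI(Z_s)-\mathbb EI(Z_{s+1})\le\varepsilon\min\{1,\rho+2\zeta_s\}.\tag{8}$$

For the first bound, let $T=\lceil A\rceil+\lceil2\log_2(1/\varepsilon)\rceil$ and sum (8) over $s<T$. As $\sum_{s\ge\lceil A\rceil}2\zeta_s<7$, the sum is at most

$$\varepsilon\big(\lceil A\rceil+\rho\lceil2\log_2(1/\varepsilon)\rceil+7\big).$$

Monotonicity and constant linearity give $\mathbb EI(Z_T)\le I(a)+\zeta_T\le I(a)+\varepsilon$. The first bound follows.

For the second bound, let $T=\lceil3A\rceil$, so that $\zeta_T\le1/\ln n$. Sum (8) over $s<T$ and apply (7) to $Z_T$. This gives

$$\mathbb EI(Z)-I(a)\le\varepsilon\Big(3A+1+\big(\rho+\tfrac2{\ln n}\big)(\log_2n+2)\Big)\le\varepsilon(3A+\rho\log_2n+10).\qquad∎$$

### Step 5: Constructing the set of weights

**Lemma A.5.** *Let $I$ be monotone and constant linear, and let $\gamma\ge0$. Suppose every random vector $Z$ in $Q$ satisfies*

$$\mathbb EI(Z)-I(\mathbb EZ)\le\gamma\,(1+\operatorname{osc}(\mathbb EZ)).$$

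*Then some multiple-weight functional $J$ satisfies $|I-J|\le\gamma$ on $Q$.*

*Proof.* Define

$$J(a)=\sup_{t\ge0,\ Z}\Big\{t(\mathbb EI(Z)-\gamma)+\min_i(a_i-t\,\mathbb EZ_i)\Big\},$$

where $Z$ ranges over random vectors in $Q$. Fix $a\in Q$. Taking $t=1$ and $Z=a$ gives $J(a)\ge I(a)-\gamma$.

For the upper bound, the terms with $t=0$ equal $\min_ia_i\le I(a)$. Let $t>0$ and $c=\min_i(a_i-t\,\mathbb EZ_i)$. Put $b_i=\min\{1,(a_i-c)/t\}$. Then $\mathbb EZ\le b\le1$ and $\operatorname{osc}(b)\le1/t$. Choose constants $\tau_i\in[0,1]$ so that $Z'_i=Z_i+\tau_i(1-Z_i)$ has mean $b_i$. Since $Z\le Z'\in Q$,

$$\mathbb EI(Z)\le\mathbb EI(Z')\le I(b)+\gamma(1+1/t)\le\frac{I(a)-c}t+\gamma+\frac\gamma t.$$

Rearranging gives $t(\mathbb EI(Z)-\gamma)+c\le I(a)+\gamma$. Hence $J\le I+\gamma$ on $Q$.

By its definition, $J$ is monotone and satisfies $J(sa+c)=sJ(a)+c$ for $s>0$. Being finite on $Q$, it is finite everywhere, and $J(0)=2J(0)$ forces $J(0)=0$.

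Finally, given $(t,Z)$ and $(t',Z')$, use the coefficient $t+t'$ and the mixture of the two distributions with weights proportional to $t,t'$. If $t=t'=0$, any distribution will do. Since the minimum of a sum is at least the sum of the minima, $J$ is superadditive. Now apply (F3). ∎

*Completion of the proof of Theorem 3.2.* For $\rho\in[0,1]$,

$$A+2\rho\log_2\tfrac1\varepsilon\le(1+\rho)\max\{A,\tfrac A2+\log_2\tfrac1\varepsilon\},$$

$$3A+\rho\log_2n\le(1+\rho)(3A+\tfrac12\log_2n).$$

Both inequalities are affine in $\rho$ and hold at $\rho=0$ and $\rho=1$. Lemmas A.4 and A.5 therefore give (2). Next,

$$\kappa=\min\big\{\max\{A,\tfrac A2+\log_2\tfrac1\varepsilon\},\ \tfrac12\log_2n\big\}\ge A,$$

while $A\to\infty$ and $A=o(\log n)$. So (2) gives $D_n(\varepsilon)\le(1+o(1))\varepsilon\kappa$ uniformly. Together with $D'_n\le D_n\le1$ and Step 3, this proves the theorem. ∎

*Proof of Theorem 3.1, part 3.* For a fixed profile, $v\mapsto I(\boldsymbol\mu\cdot v)$ is a $(1/L)$-concave functional on $\mathbb R^\Omega$. Apply (6) and Lemma A.5 with $\Omega$ in place of $N$. ∎

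## Appendix B. Remaining Proofs

### B.1. Proof of Proposition 3.1

A multiple-weight functional satisfies (4) with $\varepsilon=0$, which proves the "if" direction.

Conversely, assume (3) with $\varepsilon=0$. For $a,b\in\mathbb R^N$ and $t\in[0,1]$, apply it twice with $\beta=t/2$. The second vector is first $(\beta a+b)/(1-\beta)$ and then $(\beta I(a)+b)/(1-\beta)$. This yields

$$I(ta+b)\ge I(\beta I(a)+\beta a+b)\ge I(tI(a)+b).\tag{9}$$

Four consequences follow in turn.

1. Taking $b=c$ constant gives $I(ta+c)\ge tI(a)+c$.
2. Applying item 1 with $t=1$ to $(a,c)$ and to $(a+c,-c)$ gives $I(a+c)=I(a)+c$.
3. Inequality (9) with $t=1$ and item 2 give $I(a+b)\ge I(a)+I(b)$.
4. Items 1 and 3 give $tI(a)\le I(ta)\le I(a)-I((1-t)a)\le tI(a)$.

Thus $I(ta)=tI(a)$ for $t\in[0,1]$, and hence for all $t\ge0$. So $I$ is constant linear and superadditive, and (F3) applies. ∎

### B.2. Proof of Corollary 3.1

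By (2), $\gamma\le\varepsilon(10+A+\log_2(1/\varepsilon))$, which rearranges to part 1. For part 2, let $Z$ equal $\boldsymbol\mu^{E_j}\cdot u_f$ with probability $t_j$. Its mean is the constant $c$, so Lemma A.4 applies with $\rho=0$. ∎

### B.3. Proof of Proposition 4.1

Suppose $a$ and $b$ have entries in $[-2,2]$. The vectors used to derive (9) then have entries in $[-6,6]$, because $1-\beta\ge1/2$. Hence (3) gives

$$I(ta+b)\ge I(tI(a)+b)-24\varepsilon.$$

Repeat items 1–4 of Section B.1 with this error, for $a,b\in Q$ and $|c|\le1$. They use the displayed inequality a bounded number of times, always on vectors with entries in $[-2,2]$. So there is an absolute constant $K_0$ such that

$$|I(ta+c)-tI(a)-c|\le K_0\varepsilon\qquad(a\in Q,\ t\in[0,1],\ |c|\le1).\tag{10}$$

Define

$$J(a)=\sup_{t\ge0,\ b\in Q}\big\{t(I(b)-K_0\varepsilon)+\min_i(a_i-tb_i)\big\}.$$

Since $I(b)\le\max_ib_i$, we have $\min_ia_i\le J(a)\le\max_ia_i$. The functional $J$ is monotone and constant linear. On $Q$ it is at least $I-K_0\varepsilon$, as one sees by taking $t=1$ and $b=a$.

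For an upper bound, fix $a,b\in Q$ and $t\ge0$, and let $c=\min_i(a_i-tb_i)\in[-t,1]$.

- If $t\le1$, then $tb+c\le a$, and (10) gives $tI(b)+c\le I(a)+K_0\varepsilon$.
- If $t>1$, then $b\le(a-c)/t$, and (10) gives $t(I(b)-K_0\varepsilon)+c\le I(a)$.

Thus $|I-J|\le K_0\varepsilon$ on $Q$. By (3) and (10), $I$ satisfies (4) on $Q$ with error $(K_0+1)\varepsilon$. Hence $J$ is $K\varepsilon$-concave with $K=3K_0+1$, which proves the first claim.

For the second claim, note that $\kappa\ge A\ge\log_2\ln3>0$. So (2) gives $D_n(\varepsilon)\le C_0\varepsilon\kappa(n,\varepsilon)$ for an absolute constant $C_0$. If $K\varepsilon\le1$, apply this bound to $J$, using that $\kappa$ is nonincreasing in $\varepsilon$. If $K\varepsilon>1$ or $\varepsilon\kappa>1$, the claim follows because all distances are at most one. ∎

### B.4. Proof of Proposition 4.2

Kalton and Roberts (1983) prove the following. Suppose $v:2^N\to\mathbb R$ satisfies $v(\emptyset)=0$ and $|v(S\cup T)-v(S)-v(T)|\le\delta$ for all disjoint $S,T$. Then some additive set function $\nu$ satisfies $|v-\nu|\le45\delta$.

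We may assume $90\varepsilon<1$. The construction in Lemma A.1 gives

$$\big|I(\tfrac{a+b}2)-\tfrac12I(a)-\tfrac12I(b)\big|\le\varepsilon\qquad(a,b\in Q).\tag{11}$$

The theorem therefore applies to $v(S)=I(\mathbf 1_S)\in[0,1]$ with $\delta=2\varepsilon$. Let $P=\{i:\nu(\{i\})>0\}$. Then

$$\nu(N\setminus P)\ge-90\varepsilon,\qquad1-90\varepsilon\le\nu(N)\le\nu(P)\le1+90\varepsilon.$$

The weight $\lambda(S)=\nu(S\cap P)/\nu(P)$ is consequently within $180\varepsilon$ of $\nu$, and so within $270\varepsilon$ of $v$.

Let $\gamma=\sup_{a\in Q}|I(a)-\lambda\cdot a|\le1$. Each $a\in Q$ equals $(\mathbf 1_S+b)/2$ with $S=\{i:a_i\ge1/2\}$ and some $b\in Q$. By (11), $\gamma\le\varepsilon+135\varepsilon+\gamma/2$. Hence $\gamma\le272\varepsilon$. ∎
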